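# Needles in Haystacks: A Dichotomy for Combinatorial Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A combinatorial search algorithm learns about a similarity function only by comparing its values. We determine when such an algorithm can beat brute force.

Fix a class of finite similarity spaces closed under taking subsets, and ask for exact or approximate nearest neighbors. If the class contains arbitrarily large copies of a configuration that we call a *needle*, then answering every query correctly takes $\Omega(n)$ comparisons per query, and $\Omega(n^2)$ for the nearest neighbor graph. Otherwise one algorithm, which knows only a bound on the size of needles, is always correct. It uses $O(n\log n)$ preprocessing time, linear space, and $O(n^{1-\varepsilon})$ expected time for a query drawn at random from the data. It builds the graph in expected time $O(n^{2-\varepsilon})$.

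A second dichotomy allows errors, for exact search in such classes without ties. If any index finds the nearest neighbor for a fixed fraction above $1/2$ of the queries with $o(n)$ comparisons, then a generic index does so for a $1-O(n^{-\varepsilon})$ fraction in time $O(n^{1-\varepsilon})$. The threshold $1/2$ is sharp. In both results $\varepsilon>0$ depends on the class and can be very small.

**Keywords.** Nearest neighbor search, comparisons, disorder inequality, Ramsey theory, boosting

## 1. INTRODUCTION

**Challenge.** Goyal, Lifshits and Schütze [9] proposed to treat similarity as a black box whose values can only be compared. Some assumption is then unavoidable: if all similarities but one are zero, the exceptional pair can only be found by trial. Their assumption was the *disorder inequality*

$$\mathrm{rank}_y(x)\le D\,(\mathrm{rank}_z(x)+\mathrm{rank}_z(y)).$$

Later work improved their algorithms and considered other growth conditions [11, 14, 19, 22]. These conditions are sufficient, and they are modeled on low-dimensional geometry. They do not settle the question behind the framework. Which property of a similarity function is really needed for fast search? And must the algorithm be designed around that property?

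**Approach.** We start from the obstruction. A *haystack* is a pair of sequences in which the outcome of a comparison depends only on the order of the indices involved. Comparisons that contain both middle points are exempt. The haystack is a *needle* if one middle point is the only good answer for the other. Large needles force exhaustive search.

The converse rests on two observations. By Ramsey's theorem, in *every* similarity space, a random sample of constant size surrounds half of all pairs with haystacks. Moreover, we can tell that a pair is surrounded by examining each of its points separately against the sample. If there are no needles, these pairs can be discarded in bulk, and we can recurse.

**Results.** Call a class of finite similarity spaces *hereditary* if it is closed under taking subsets. The finite subsets of any one space form such a class. Query time and recall are averaged over a query chosen uniformly from the data and withheld from preprocessing.

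1. *Correctness on every query* (Theorems 1 and 2). For every hereditary class, and for exact or approximate search, either brute force is optimal up to a constant factor or the **Sieve** algorithm beats it by a polynomial factor. Needles decide which case holds. Sieve knows neither the class nor the approximation required.

2. *Correctness on most queries* (Theorems 3 and 4). Consider exact search in a hereditary class without ties. Suppose that, for a single input size, some index has recall above $1/2$ and inspects a sufficiently small fraction of the points. Then the **Vote** algorithm has polynomially sublinear query time and polynomially small error. Its preprocessing time is $O(n^{1+\lambda})$ for any chosen $\lambda>0$.

3. *Concrete spaces* (Theorems 5–7). Bounded disorder excludes large needles, as does bounded doubling dimension for $(1+\eta)$-approximate search. Euclidean spaces of fixed dimension at least two separate the two dichotomies: the exact nearest neighbor graph needs $\Omega(n^2)$ comparisons, yet Vote applies to sets without ties. Finally, one class without large needles needs $\Omega(n^{4/3})$ comparisons for the graph. So the polynomial savings in the first result cannot be replaced by near-linear time.

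These are classification results. The exponents are tiny, and on data of small disorder the specialized algorithms remain much faster.

**Outline.** Section 2 defines needles and proves the lower bound. Section 3 presents the two algorithms, and Section 4 treats concrete spaces. Section 5 discusses earlier work and open problems.

## 2. COMBINATORIAL FRAMEWORK AND NEEDLES

A *similarity space* is a set $X$ with an arbitrary function $\sigma:X\times X\to\mathbb R$. A *comparison* takes points $x,y,z,w$, not necessarily distinct, and returns the sign of $\sigma(x,y)-\sigma(z,w)$ at unit cost. Algorithms may be randomized. They receive arbitrary names for the points and access $\sigma$ only through comparisons. We assume that our classes have arbitrarily large members. Logarithms are binary.

**DEFINITION 1.** *(search tasks)* Let $|X|=n$. An *index* preprocesses $S=X\setminus\{q\}$, then receives $q$ and returns a point of $S$. Its *expected query time* and its *recall*, the probability of returning a nearest neighbor, refer to a uniformly random $q\in X$. The *graph problem* is to return an answer for every $q\in X$ at once.

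This model covers a query and a database drawn independently from one atomless distribution.

**DEFINITION 2.** *(tolerance)* A *tolerance* is a function $\tau$ with $\tau(s)\le s$. A point $y\neq q$ is *acceptable* for $q$ if

$$\sigma(q,y)\ge\tau\Big(\max_{x\in X\setminus\{q\}}\sigma(q,x)\Big).$$

Exact search is $\tau(s)=s$. If $-\sigma$ is a metric, $c$-approximate search is $\tau(s)=cs$ for $s\le0$.

Consider two sequences of points $(a_i)$ and $(b_j)$. The *pattern* of a comparison among them records which arguments are $a$'s and which are $b$'s. It also records the relative order, including equalities, of the indices within each sequence.

**DEFINITION 3.** *(haystack, needle)* A *$k$-haystack* consists of $4k+2$ distinct points $a_{-k},\dots,a_k$ and $b_{-k},\dots,b_k$ with the following property. Any two comparisons with the same pattern have the same outcome, provided that neither contains both $a_0$ and $b_0$. Its *center* is $(a_0,b_0)$.

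A $k$-haystack is a *$k$-needle* in $X$ if $b_0$ is a nearest neighbor of $a_0$ in $X$ and no other point of the haystack is acceptable for $a_0$.

For example, setting $\sigma(a_0,b_0)=1$ and all other similarities to zero gives a needle for exact search. Reversing either sequence, or exchanging the two, preserves a haystack. A $k$-needle contains needles of all smaller orders.

**DEFINITION 4.** *(type)* The *type* of $x\notin R$ over a finite set $R$ is the list of outcomes of all comparisons in $R\cup\{x\}$. Each point of $R$ has a type of its own.

A type describes how $2|R|+1$ values fit among $|R|^2$ fixed values and among themselves. Hence there are at most $K(m)=2^{O(m\log m)}$ types over a set of at most $m$ points. We take $K(m)\ge4$. Both algorithms use the following fact.

> **(T)** For distinct $q,b\notin R$, the types of $q$ and $b$ determine every comparison in $R\cup\{q,b\}$ that does not contain both of them.

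Fix $k$. A pair of disjoint sets $(A,B)$ *hides* $(q,b)$ if $(q,b)$ is the center of a $k$-haystack whose other $a$'s lie in $A$ and whose other $b$'s lie in $B$. By (T), this depends only on the types of $q$ and $b$ over $A\cup B$.

**LEMMA 1.** *For every $k$ there is $m=m(k)$ with the following property. For any disjoint sets $A,B$ of $m+1$ points in any similarity space, at least half of the pairs $(a,b)\in A\times B$ are hidden by $(A\setminus\{a\},B\setminus\{b\})$.*

**PROOF.** Order $A$ and $B$ arbitrarily. Color each pair consisting of a 4-subset of $A$ and a 4-subset of $B$ by the outcomes of all comparisons among these eight ordered points. The number of colors is an absolute constant. By the product Ramsey theorem [10], there is $M=M(k)$ such that any $M$ points of $A$ and $M$ points of $B$ contain subsets of size $2k+5$ on which the color is constant.

Delete the last four points of each subset. Any comparison among the remaining points can be padded with deleted points to four from each side, so its outcome depends only on its pattern. The remaining points therefore form a haystack.

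Thus the bipartite graph of unhidden pairs contains no $K_{M,M}$. By the Kővári–Sós–Turán theorem [17] it has $O_M(m^{2-1/M})$ edges. For large $m$ this is at most half of all pairs. □

We say that an index *touches* $b$ if it returns $b$ or makes a comparison containing both $q$ and $b$. With $c$ comparisons it touches at most $3c+1$ points.

**LEMMA 2.** *Suppose that a hereditary class contains needles of every order, and fix $p>0$. Suppose that an algorithm answers each point of each member acceptably with probability at least $p$. Then on some $n$-point member it makes $\Omega(n)$ expected comparisons per query, whatever its preprocessing. For the graph problem it makes $\Omega(n^2)$.*

**PROOF.** Take an $n$-needle. Use the names $x_1,\dots,x_h,y_1,\dots,y_{h'}$, where $h=\lfloor n/2\rfloor$ and $h'=\lceil n/2\rceil$. Define the instance $X$ by $x_u=a_u$, $y_w=b_w$. Define $X_{ij}$ by $x_u=a_{u-i}$, $y_w=b_{w-j}$. All these instances belong to the class.

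In $X_{ij}$, the only acceptable answer for $x_i$ is $y_j$. Every comparison that does not contain both $x_i$ and $y_j$ has the same outcome in $X$ and $X_{ij}$. This includes all preprocessing for the query $x_i$. With the same random bits, the two runs therefore agree until $y_j$ is touched.

Hence on $X$, the query $x_i$ touches each $y_j$ with probability at least $p$. It costs at least $(ph'-1)/3$ comparisons in expectation. For the graph problem, one comparison contains at most four pairs $(x_i,y_j)$, so the same argument gives $h(ph'-1)/4$. □

## 3. NEAREST NEIGHBOR SEARCH WITHOUT GEOMETRY

Both algorithms build a tree of constant degree by splitting the database according to types over small samples. Sieve skips a subtree when its points are hidden. Vote learns from solved queries which subtrees to skip. Hidden constants depend on the parameters of the algorithms, and small inputs are solved by brute force.

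### 3.1 Sieve algorithm

To apply Lemma 1, a node needs a sample of the queries that arrive at it. We use database points for this purpose, with a fresh batch at each level. Given $k$, set

$$m=m(k),\qquad K=K(2m),\qquad t=\Big\lfloor\frac{\log n}{2\log K}\Big\rfloor,\qquad N=\lceil\sqrt n\,\rceil .$$

**Sieve algorithm**

*Preprocessing:*

1. Draw disjoint random training batches $T_0,\dots,T_{t-1}$ of $N$ points each from $S$. The root holds the set $B$ of remaining points. Every point outside $B$ *reaches* the root.
2. Proceed level by level. A node $v$ of depth $\ell$, holding $B_v$, is a leaf if $\ell=t$, if $|B_v|\le m$, or if fewer than $m$ points of $T_\ell$ reach it.
3. Otherwise choose $m$ random points of $T_\ell$ among those that reach $v$, and $m$ random points of $B_v$. These two sets form the sample $R_v$. Split $B_v\setminus R_v$ by type over $R_v$, and make each part a child.
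4. A later training point or query $x$ that reaches $v$ also reaches a child, unless the sample hides $(x,b)$ for the points $b$ of that child. By (T), testing one $b$ suffices.

*Query processing:*

Examine all training points, $R_v$ for each internal node reached, and $B_v$ for each leaf reached. Return the examined point most similar to $q$.

**THEOREM 1.** *For every $k$ there is $\varepsilon>0$ such that the following holds for every $n$-point similarity space and every tolerance. Sieve answers $q$ acceptably, for all random choices, unless $q$ is the point $a_0$ of a $k$-needle. It uses the following resources:*

*Preprocessing space: $O(n)$.*
*Preprocessing time: $O(n\log n)$.*
*Expected query time: $O(n^{1-\varepsilon})$.*

*The graph problem is solved with the same guarantee in expected time $O(n^{2-\varepsilon})$.*

**PROOF.** Let $b$ be a nearest neighbor of $q$. If $b$ is examined, the answer is exact. Otherwise, the sample $R_v$ of some node reached by $q$ hides $(q,b)$. Unless the resulting haystack is a needle, some point of $R_v$ is acceptable. That point is examined, so the answer is acceptable too.

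The tree has at most $2K^t\le2\sqrt n$ nodes. Computing the types of the data points takes $O(n)$ time per level. Routing the batches takes $O(NK^t)=O(n)$ time in total. We keep only the samples, the training points, one representative per node, and the disjoint leaf sets. This proves the preprocessing bounds.

We bound the query time in a slightly more general setting. Let $W$ and $B$ be fixed disjoint sets of at most $n$ points, with $|W|>tN$. Draw the batches from $W$, and draw $q$ uniformly from the rest of $W$. After conditioning on $B$, the index is the case $W=X\setminus B$. Let $Z_\ell$ be the sum of $|B_v|$ over the nodes of depth $\ell$ reached by $q$.

**LEMMA 3.** *For $\ell<t$ we have $\mathbb E Z_{\ell+1}\le\frac12\mathbb E Z_\ell$. The leaves of depth $\ell$ with more than $m$ points contribute $O(\sqrt n)$ to the expected query time.*

**PROOF.** Condition on the batches and samples of depths below $\ell$, and on the set $Y=T_\ell\cup\{q\}$. This fixes the nodes of depth $\ell$ and the set $Y_v\subseteq Y$ of points reaching each of them. The query is still uniform in $Y$. Consider a node with $|B_v|>m$.

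If $|Y_v|\le m$, then $v$ is a leaf, and $q$ reaches it with probability at most $m/(N+1)$. The sets $B_v$ are disjoint, so these nodes cost $O(nm/N)=O(\sqrt n)$ in total.

If $|Y_v|>m$, condition also on $q\in Y_v$. Then $v$ is internal. The query and the $m$ sampled training points form a random $(m+1)$-subset of $Y_v$, in which $q$ is uniform. Choose $b$ uniformly from $B_v\setminus R_v$. Independently, $b$ and the $m$ sampled data points form a random $(m+1)$-subset of $B_v$, in which $b$ is uniform.

By Lemma 1, $(q,b)$ is hidden with probability at least $1/2$. So the children reached hold at most $|B_v|/2$ points in expectation. Summing over $v$ proves the lemma. □

The small leaves and the internal nodes cost $O(\sqrt n)$ altogether. The expected query time is therefore

$$O(t\sqrt n+n2^{-t})=O(n^{1-\varepsilon}),\qquad \varepsilon=\frac1{2\log K}\le\frac14 .$$

For the graph problem, split $X$ into halves $W$ and $B$. Build the tree on $B$ with batches from $W$. Compare each training point with all of $B$, and query every other point of $W$. Repeat with the halves exchanged, and then recurse within each half. Each point keeps the best answer it has seen.

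The correctness argument applies at the step that separates $q$ from its nearest neighbor. The expected time satisfies $F(n)\le F(\lfloor n/2\rfloor)+F(\lceil n/2\rceil)+O(n^{2-\varepsilon})$, so it is $O(n^{2-\varepsilon})$. □

Theorem 1 and Lemma 2 together give the first dichotomy.

**THEOREM 2.** *For every hereditary class and every tolerance, exactly one of the following holds.*

1. *For some $k$, no member contains a $k$-needle. Then Sieve is always correct, with expected query time $O(n^{1-\varepsilon})$ and expected time $O(n^{2-\varepsilon})$ for the graph problem.*
2. *There are needles of every order. Then every algorithm that answers each point acceptably with probability at least a fixed $p>0$ needs $\Omega(n)$ expected comparisons per query, and $\Omega(n^2)$ for the graph problem.*

### 3.2 Vote algorithm

A single exceptional pair can put a class in the second case of Theorem 2. We now allow an index to fail on some queries, and we consider exact search.

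In this subsection spaces are *tie-free*: $\sigma(x,y)\ne\sigma(x,z)$ for distinct $x,y,z$. Write $f(x)$ for the nearest neighbor of $x$ in $X$.

**DEFINITION 5.** *(weak index)* Let $0<\gamma\le1/2$. An *$(m,\gamma)$-weak index* for a class has recall at least $1/2+\gamma$ on every $m$-point member, and never touches more than $\gamma^3m/100$ points. Its preprocessing is unrestricted.

Vote never runs the weak index. Its existence only guarantees that the following objects can be found. Put $p=\gamma/4$ and $\beta=p/8$.

**DEFINITION 6.** *(filter)* Let $B'\subseteq X$, and let $\nu$ be a distribution on points $x\notin B'$ with $f(x)\in B'$. A *filter* for $(B',\nu)$ consists of a set $R$ of at most $m$ points and a set of *accepted* pairs of types over $R$, such that:

- **(F1)** each query type is accepted together with at most $\beta|B'|$ points of $B'\setminus R$;
- **(F2)** for $x\sim\nu$, with probability at least $p$, either $f(x)\in R$ or the pair of types of $x$ and $f(x)$ is accepted.

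For $|B'|\ge m$, a *trial* draws $R$ as follows. Let $h=\lfloor(1-\gamma)m/2\rfloor$. Draw $x_1,\dots,x_{h-1}$ independently from $\nu$, and take these points and their nearest neighbors. Add uniformly random further points of $B'$, called *decoys*, until $|R|=m-2$. There are at least $m-2h\ge\gamma m$ decoys.

**LEMMA 4.** *If $X$ belongs to a hereditary tie-free class with an $(m,\gamma)$-weak index, then with probability at least $\gamma/4$ a trial produces the set $R$ of a filter.*

**PROOF.** Let the weak index first rename its input points at random. Draw its random bits, including the names for $R$ and for two further points $x$ and $b$.

For $x\notin R$ in the support of $\nu$ and $b\in B'\setminus R$, accept $(x,b)$ if the index touches $b$ when run on $R\cup\{x,b\}$ with query $x$. By (T), the run up to that moment depends only on the two types. So we have defined a set of accepted type pairs. Draw $x_0\sim\nu$ independently.

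*The nearest neighbor is accepted often enough.* Consider a second experiment. Form an $m$-point set $X'$ from $x_0,\dots,x_{h-1}$, their nearest neighbors, and uniformly random further points of $B'$.

If $f(x_0)\notin R$, then $x_0$ occurs only once among the draws. Given the draws and the event $f(x_0)\notin R$, the set $R\cup\{x_0,f(x_0)\}$ is distributed as $X'$. Also, $f(x_0)$ is the nearest neighbor of $x_0$ in this set, and a correct answer touches it.

So the probability that $f(x_0)$ is neither in $R$ nor accepted is at most the probability that $x_0$ occurs once and the index fails on $(X',x_0)$. On any $X'$, the failure probabilities of the $m$ queries sum to at most $(1/2-\gamma)m$. The second experiment is symmetric in the $h$ draws. The probability in question is therefore at most

$$\frac{(1/2-\gamma)m}{h}\le\frac{1-2\gamma}{1-1.01\gamma}\le1-0.99\gamma .$$

Here we used $\gamma m\ge400$, which holds because an index touches at least one point.

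*Few other points are accepted.* Fix the draws, with $x_0\notin R$, and choose $b$ uniformly from $B'\setminus R$. The point $b$ is exchangeable with the decoys. It is therefore touched with probability at most $(\gamma^3m/100)/(\gamma m)=\gamma^2/100$. By Markov's inequality, the type of $x_0$ violates (F1) with probability at most $\gamma^2/(100\beta)=0.32\gamma$.

Remove all accepted pairs whose query type violates (F1). The probability in (F2) then has expectation at least $0.99\gamma-0.32\gamma>\gamma/2$. Since it never exceeds $1$, it is at least $\gamma/4$ with probability at least $\gamma/4$. □

We now compose filters by voting. Given $m$, $\gamma$ and $0<\lambda\le1/4$, set

$$K=K(m),\qquad N=\lceil n^\lambda\rceil,\qquad t=\Big\lfloor\frac{\lambda\log n}{3\log K}\Big\rfloor .$$

**Vote algorithm**

*Preprocessing:*

1. Draw disjoint random sets $T,T'\subseteq S$ of size $N$. The root holds $B=S\setminus(T\cup T')$. For each $x\in T$, find its nearest neighbor $g(x)$ in $B$ by brute force. The set $T'$ is not used in training.
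2. A node is a leaf if it has depth $t$ or holds fewer than $m$ points.
3. For a point $x$ and node $v$, let $w(x,v)$ count the edges from the root to $v$ at which the parent's filter accepts the type of $x$ with the type of the child. Let $T_v=\{x\in T:g(x)\in B_v\}$. Let $\nu_v$ be the distribution on $T_v$ proportional to $2^{-w(x,v)}$.
4. At an internal node, make $\lceil(8/\gamma)\ln n\rceil$ trials for $(B_v,\nu_v)$, with $g$ in place of $f$. In each, test all sets of type pairs, and keep the first filter found. If $T_v$ is empty or no filter is found, use $R_v=\emptyset$ and accept nothing. Split $B_v\setminus R_v$ into children by type.

*Query processing:*

Compute $w(q,v)$ at every node. Examine $T$, $T'$, all sets $R_v$, all leaves with fewer than $m$ points, and all leaves of depth $t$ with $w(q,v)\ge pt/2$. Return the best point examined.

**THEOREM 3.** *Suppose that a hereditary tie-free class has an $(m,\gamma)$-weak index. On every $n$-point member, Vote has recall $1-O(n^{-\varepsilon})$, where $\varepsilon=c\gamma\lambda/(m\log m)$ and $c>0$ is an absolute constant. It uses the following resources:*

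*Preprocessing space: $O(n)$.*
*Preprocessing time: $O(n^{1+\lambda})$.*
*Worst-case query time: $O(n^{1-\varepsilon})$.*

**PROOF.** The tree has at most $2n^{\lambda/3}$ nodes. A trial takes time $O(|B_v|+|T_v|)$, since there are boundedly many sets of type pairs. So Step 1 dominates the preprocessing time, and the space is linear.

By (F1), the sum of $|B_v|2^{w(q,v)}$ over a level grows by a factor of at most $1+\beta$ per level. The leaves examined because of their votes therefore hold at most

$$n(1+\beta)^t\,2^{-pt/2}\le ne^{-pt/5}$$

points. All other work takes time $O(n^\lambda)$. This proves the query bound.

Let $W=T\cup T'\cup\{q\}$. This is a uniformly random subset of $X$. Except with probability $|W|^2/(n-1)=O(n^{-1/2})$, no point of $W$ has its nearest neighbor in $W$. Condition on such a set $W$, so that $g=f$ on $T$. By Lemma 4, except with probability $O(1/n)$, every internal node with nonempty $T_v$ finds a filter.

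Call $x\in W$ *missed* if query processing for $x$ would not examine $f(x)$. Put

$$\Psi_\ell=\sum_{v\text{ of depth }\ell}\ \sum_{x\in T_v}2^{-w(x,v)} .$$

By (F2), at each internal node at least a $p$ fraction of this weight is halved or disappears. Hence $\Psi_t\le N(1-p/2)^t$. A missed training point contributes at least $2^{-pt/2}$ to $\Psi_t$. So the missed fraction of $T$ is at most

$$e^{-pt/2}\,2^{pt/2}\le e^{-pt/7}.$$

It remains to pass from $T$ to $q$. Given $X$ and $W$, a tree is specified by its samples and accepted type pairs. There are thus $\exp(O(n^{\lambda/3}\log n))$ possible trees, and each determines a set of missed points in $W$.

The set $T$ is a uniformly random $N$-subset of $W$. By Hoeffding's inequality for sampling without replacement [13], it underestimates the density of a fixed subset by more than $\delta$ with probability at most $e^{-2\delta^2N}$. Take a union bound over all trees. Except with probability $1/n$, the missed fraction of $W$ exceeds that of $T$ by at most $O(n^{-\lambda/3}\sqrt{\log n})$.

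Finally, the tree is built from $B$, $T$ and random bits alone. Given these, $q$ is uniform in $W\setminus T$, which is more than half of $W$. The failure probability is therefore

$$O\big(e^{-pt/7}+n^{-\lambda/3}\sqrt{\log n}+n^{-1/2}\big)=O(n^{-\varepsilon}).\qquad\square$$

**THEOREM 4.** *For every hereditary tie-free class, exactly one of the following holds.*

1. *For every $0<\lambda\le1/4$, Vote with suitable parameters has the guarantees of Theorem 3 for some $\varepsilon>0$.*
2. *For every fixed $\gamma>0$, every index with recall at least $1/2+\gamma$ on all members needs $\Omega(n)$ expected comparisons per query, whatever its preprocessing.*

*The constant $1/2$ is sharp: some class in the second case has an index with recall at least $1/2$ and no query-time comparisons.*

**PROOF.** If a weak index exists for some parameters, Theorem 3 applies. Suppose that none exists.

Consider an index with recall $1/2+\gamma$ that makes at most $\gamma^4n/6400$ expected comparisons on every $n$-point member. Stop it after $\gamma^3n/3200$ comparisons. By Markov's inequality this loses at most $\gamma/2$ in recall. For large $n$ the result is an $(n,\gamma/2)$-weak index, a contradiction.

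For sharpness, give the points distinct weights in $(0,1)$, and let $\sigma(x,y)$ be the weight of $y$. Then choose disjoint ordered pairs $(a,b)$ and reset $\sigma(a,b)=2$. These spaces form a hereditary tie-free class. The heaviest database point is the correct answer unless $q$ is first in a pair, so returning it has recall at least $1/2$.

Now fix $\lfloor(1-\gamma)n/2\rfloor$ first points, and give them random distinct partners among the rest. Given the other pairs, the partner of such a query is uniform among more than $\gamma n$ points. The run does not depend on this partner until it is touched. With $o(n)$ comparisons, the recall is thus at most $(1+\gamma)/2+o(1)$. So the class is not in the first case. □

**Discussion.**

- Sieve does not use the tolerance. Once $k$ is large enough, it meets any tolerance that some algorithm meets on every query of the class with $o(n)$ comparisons.
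- Theorem 1 concerns a single database and does not need heredity.
- The proofs of Theorems 1–3 also apply when only comparisons of $\sigma(x,y)$ with $\sigma(x,z)$ are allowed. Types and haystacks are then defined by those comparisons.

## 4. EVALUATION ON CONCRETE SPACES

**Disorder and doubling dimension.** Say that $x$ *prefers* $y$ to $z$ if $\sigma(x,y)\ge\sigma(x,z)$, where $y,z\ne x$. A *gauge* is a function $\rho\ge0$, vanishing exactly on the diagonal, with the following properties for some constant $C\ge1$ and some function $P$.

- **(G1)** $\rho(x,y)\le C(\rho(z,x)+\rho(z,y))$. In particular, $\rho(x,y)\le C\rho(y,x)$.
- **(G2)** If $x$ prefers $y$ to $z$, then $\rho(x,y)\le\rho(x,z)$.
- **(G3)** For all $L\ge1$, each ball $\{y:\rho(x,y)\le r\}$ is covered by $P(L)$ sets of diameter at most $r/L$.

For a haystack, put

$$r=\rho(a_0,b_0),\qquad s=\min_{i\ne0}\rho(a_0,a_i),\qquad s'=\min_{j\ne0}\rho(b_0,b_j).$$

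**LEMMA 5.** *Let $k$ be large in terms of $C$, $P$ and $L\ge1$. If a $k$-haystack has $s'\le s$ and $r\le Ls$, then after possibly reversing the $a$'s:*

*(a) at least $k$ points $a_u$ with $u\neq0$ satisfy $\rho(a_0,a_u)\le2C^2s$;*

*(b) $a_u$ prefers $b_j$ to $a_w$, for all $j$ and all nonzero $u<w$;*

*(c) for some $u\ne0$, we have $\rho(a_u,b_j)\le s/L$ for all $j$.*

**PROOF.** (a) Let $a_i$ attain $s$. By symmetry assume $i<0$. Either every $a_u$ prefers later $a$'s to earlier ones, or every $a_u$ prefers earlier $a$'s to later ones. In the first case, $a_1,\dots,a_k$ are within $s$ of $a_0$.

In the second case, $a_i$ prefers all earlier points to $a_0$. It also ranks the later points monotonically. So it prefers to $a_0$ either all $a_u$ with $i<u<0$, or all $a_u$ with $u>0$. One entire half of the sequence is thus within $Cs$ of $a_i$, and hence within $2C^2s$ of $a_0$.

(b) Suppose that all $a$'s are within $2C^2Ls$ of $a_0$. By (G3), each half then contains three points of diameter less than $s/C$. These are closer to each other than to $a_0$. The middle point of the positive triple strictly prefers a later point to an earlier one. The middle point of the negative triple does the opposite. This is impossible in a haystack.

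Hence $\rho(a_0,a_i)>2C^2Ls$ for some $i$, and after reversal $i>0$. Let $b_j$ attain $s'$. Then

$$\rho(a_0,b_j)\le C(Cr+s')\le2C^2Ls,$$

so $a_0$ prefers $b_j$ to $a_i$. This comparison does not contain $b_0$, and it has the pattern of the comparisons in (b).

(c) By (a) and (G3), there are nonzero $u<w$ with $\rho(a_u,a_w)\le s/L$. Apply (b). □

If $\rho$ is a metric, then (c) gives

$$s'\le2s/L\qquad\text{and}\qquad s\le r+s/L. \tag{1}$$

**THEOREM 5.** *A tie-free space with disorder constant $D$ has no $k$-needle for exact search once $k\ge k(D)$. A metric space of doubling dimension $d$ has no $k$-needle for $(1+\eta)$-approximate search once $k\ge k(d,\eta)$.*

**PROOF.** For disorder, take $\rho(x,y)=\mathrm{rank}_x(y)$, with $\mathrm{rank}_x(x)=0$. Then (G1) holds with $C=D$, and (G2) is immediate.

To check (G3), take a ball of radius $r\ge1$ and let $\delta\le r$. Choose a maximal family of disjoint $\delta$-balls centered in it. Each has at least $\min(\delta,n)$ points, and all lie in a ball of radius $2D^2r$. So there are $O(D^2r/\delta)$ of them. By maximality, enlarging their radii by a factor $O(D^2)$ covers the original ball. Choosing $\delta$ as a small enough multiple of $r/L$ gives (G3).

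In a needle, the two center points have rank at most $D$ with respect to each other. Exchange the sequences if necessary so that $s'\le s$, and apply Lemma 5 with $L=3D^2$. Part (c) gives

$$s\le D\big(\rho(b_0,a_0)+\rho(b_0,a_u)\big)\le D^2+s/3 .$$

Thus $\rho(a_u,b_0)\le s/L\le1/2$, which is impossible for a rank.

For a doubling metric, the metric itself is a gauge. We may assume $\eta<1$. In a needle, $s\ge r$, and $s'>\eta r$ because no $b_j$ with $j\neq 0$ is acceptable. So both $s$ and $s'$ exceed $\eta r$.

Exchange the sequences if necessary so that $s'\le s$, and take $L>1+2/\eta$. Then (1) gives $s\le s'/\eta+s/L\le(1+2/\eta)s/L<s$, a contradiction. □

**Euclidean space.** Here exact search falls on different sides of the two dichotomies.

**THEOREM 6.** *Fix $d\ge2$, and consider exact search in tie-free finite subsets of $\mathbb R^d$ with the Euclidean distance. This class is in the second case of Theorem 2 and in the first case of Theorem 4.*

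**PROOF.** We first construct a $k$-needle in the plane. Put $j=k+1$ and $i=3k+2$. For small $\delta>0$, define $p_1,\dots,p_{4k+2}$ by

$$p_u=\begin{cases}(3^u\delta,\,0)&u<i,\ u\ne j,\\ (3^j\delta,\,9^i\delta^2)&u=j,\\ (3^i\delta,\,1)&u=i,\\ (3^u,\,3^u)&u>i.\end{cases}$$

With one exception, the distances $|p_u-p_w|$ for $u<w$ are ordered first by increasing $w$ and then by decreasing $u$. To see this, note that for $u<i$ and $u\neq j$ they equal $\sqrt{1+(3^i-3^u)^2\delta^2}$ when $w=i$. For $u<i$ and $w\neq i$, they equal

- $(3^w-3^u)\delta+O(\delta^2)$, if $w<i$;
- $\sqrt2\,3^w-3^u\delta/\sqrt2+O(\delta^2)$, if $w>i$.

The distances with $u\ge i$ visibly follow the same order. The exception is

$$|p_j-p_i|^2=(1-9^i\delta^2)^2+(3^i-3^j)^2\delta^2<1,$$

which makes $p_j$ the unique nearest neighbor of $p_i$. Take the first $2k+1$ points as the $b$'s and the rest as the $a$'s. They form a needle with center $(p_i,p_j)$.

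Next we show that only $O_d(n/k)$ points of an $n$-point set can be the point $a_0$ of a $k$-needle, for large $k$. In a needle $s\ge r$. Apply Lemma 5 with $L=4$. If $s'>s$, then (1) for the exchanged sequences gives $s'\le r+s'/4\le s+s'/4\le3s'/4$, which is impossible. So $s'\le s$, and (1) gives $s\le2r$.

By (a), at least $k$ points $a_u$ with $u\ne0$ lie within $5r$ of $b_0$. By (b), $|a_u-a_w|\ge|a_u-b_0|$ for nonzero $u<w$. Each dyadic annulus around $b_0$ therefore contains $O_d(1)$ of them. We obtain $\Omega_d(k)$ points whose distances from $b_0$ are at most $r/20$ and differ pairwise by factors greater than $3$.

We use a well-separated pair decomposition [3]. This is a family of $O_d(n)$ pairs $\{U,V\}$ of subsets, such that any two points are separated by some pair, and the diameters of $U$ and $V$ are at most $\ell=\mathrm{dist}(U,V)$. The points just found yield $\Omega_d(k)$ distinct pairs with $b_0\in U\cup V$ and $\ell\le r/20$. Charge $a_0$ to all these pairs.

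Fix a pair and a point $o\in U\cup V$. If $q$ is charged to this pair, then $|f(q)-o|\le3\ell$ and $|q-o|\ge17\ell$. Suppose that two charged points $q,q'$ make an angle of at most $30^\circ$ at $o$, with $|q'-o|\le|q-o|$. Then

$$|q-q'|\le|q-o|-(\cos30^\circ-\sin30^\circ)|q'-o|<|q-o|-3\ell\le|q-f(q)|,$$

a contradiction. Each pair is thus charged $O_d(1)$ times, which proves the count.

For large $k$, Sieve therefore has recall at least $3/4$ with $o(n)$ expected comparisons. This excludes the second case of Theorem 4. □

**An intermediate class.** The absence of needles does not imply near-linear time.

**THEOREM 7.** *There is a hereditary class with no 2-needle for exact search and with the following property. Every algorithm that answers each point correctly with constant probability needs $\Omega(n^{1/3})$ expected comparisons per query, and $\Omega(n^{4/3})$ for the graph problem.*

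**PROOF.** A member consists of points and nonvertical lines in the plane. It has a linear order $\prec$ that sorts the lines by slope, and at most one *marked* incident pair. Let $F(a,b)$ be the signed vertical offset of the point $a$ from the line $b$. Define $\sigma$ as follows.

- $\sigma(x,x)$ is $5$ for points and $6$ for lines.
- For distinct objects of the same kind, $\sigma(x,y)$ is $3$ if $x\prec y$ and $2$ otherwise.
- For a point $a$ and line $b$, $\sigma(a,b)=\frac2\pi\arctan F(a,b)$ and $\sigma(b,a)=\mathrm{sign}\,F(a,b)$. For the marked pair, reset $\sigma(a,b)=4$.

Suppose there is a 2-needle. Five values from a set of at most three cannot be strictly monotone, so if all their comparisons in index order agree, they are equal. It follows that each sequence consists of one kind of object. Each is also monotone in $\prec$.

Thus $a_0$ has similarity $3$ to another $a_i$, so the center is the marked pair. The $a$'s are points, and the $b$'s are lines with monotone slopes. The observation about five values also shows that $\mathrm{sign}\,F(a_i,b_1)$ is independent of $i$, and $\mathrm{sign}\,F(a_1,b_j)$ is independent of $j$. By the haystack property, $F(a_{-1},b_0)$ and $F(a_1,b_0)$ have the same sign.

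For $i<i'$ and $j\ne0$, the difference $F(a_{i'},b_j)-F(a_i,b_j)$ has a fixed sign $\theta$. This difference is an affine function of the slope of $b_j$, so it has sign $\theta$ for $j=0$ as well. Since $F(a_0,b_0)=0$, the values $F(a_{-1},b_0)$ and $F(a_1,b_0)$ have signs $-\theta$ and $\theta$. Hence $\theta=0$.

Now $a_1$ lies on $b_0$, and therefore on every $b_j$. Since $\theta=0$, so does $a_2$. But two distinct lines cannot share two points.

For the lower bound, take the points of $[g]\times[2g^2]$ and the lines $y=ux+w$ with $u\in[g]$ and $w\in[g^2]$ [7]. These $3g^3$ objects have $g^4$ incidences. Choose $g=\Theta(n^{1/3})$ and pad with points to size $n$.

Marking any incidence $(a,b)$ changes only $\sigma(a,b)$, and makes $b$ the unique nearest neighbor of $a$. As in Lemma 2, on the unmarked instance each incident pair must be touched with constant probability. This gives both bounds. □

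## 5. RELATED WORK AND OPEN PROBLEMS

**Related work.** The framework and the disorder inequality come from [9]. Lifshits and Zhang [19] obtained deterministic $O(D^7n\log^2n)$ preprocessing and $O(D^4\log n)$ query time. Tschopp and Diggavi [22] improved the dependence on $D$ by randomization and proved a lower bound in terms of $D$. Rank cover trees [14] and comparison trees [11] assume bounded expansion. Baron and Darling [1] showed that nearest neighbor descent is not subquadratic on generic concordant ranking systems.

With numerical distances, Krauthgamer and Lee [18] related efficient black-box approximate search in metric spaces to the doubling dimension. We know of no earlier necessary and sufficient condition for beating brute force with an arbitrary similarity function.

The closest result is the dichotomy of Kane, Lovett, Moran and Zhang [15]. They label $n$ points according to one unknown function from a known class. The cost is logarithmic or linear, according to whether the *inference dimension* is finite. Our leave-one-out argument in Lemma 3 and the indistinguishability argument in Lemma 2 follow their method. In our setting both members of a pair vary, the algorithm does not know the class, and the bounds cover running time and space. Theorem 7 shows that intermediate polynomial complexities then occur.

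Haystacks are finite relatives of the indiscernible sequences in Simon's theory of distality [21]. Chernikov and Starchenko [5] showed that relations in distal structures have homogeneous rectangles of constant density. Recursing on a constant-factor saving goes back at least to Yao and Yao [24].

Vote uses the reweighting idea of boosting [8, 20] and an Occam argument [2]. Training a search structure on sample queries appears in [4, 6] and recently in [16]. The additional step here is Lemma 4, which extracts a learnable filter from an arbitrary weak index.

Har-Peled and Mendel [12] proved a quadratic lower bound for exact all-nearest-neighbors in doubling metrics. Our planar needle uses similar exponentially growing scales. When coordinates are available, the planar problem takes $O(n\log n)$ time [23].

**Next steps.**

*The exponent.* Is there an absolute $c<2$ such that every class in the first case of Theorem 2 needs only $O(n^c)$ comparisons for the graph? Theorem 7 shows that $c$ would be at least $4/3$.

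*Near-linear time.* Which configurations separate near-linear classes from intermediate ones?

*Recall.* Theorem 4 is stated in terms of algorithms. Can its second case be described by explicit configurations, and does it extend to approximate search?

*Practical filters.* The filters of Vote can be tested on a given database. Do useful ones exist for real data at small sample sizes?

## 6. REFERENCES

[1] J. D. Baron and R. W. R. Darling. K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[3] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 1995.

[4] L. Cayton and S. Dasgupta. A learning framework for nearest neighbor search. In *NIPS'07*.

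[5] A. Chernikov and S. Starchenko. Regularity lemma for distal structures. *J. Eur. Math. Soc.*, 2018.

[6] K. L. Clarkson. Nearest neighbor queries in metric spaces. *Discrete & Computational Geometry*, 1999.

[7] G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.

[8] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[9] N. Goyal, Y. Lifshits, and H. Schütze. Disorder inequality: a combinatorial approach to nearest neighbor search. In *WSDM'08*.

[10] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

[11] S. Haghiri, D. Ghoshdastidar, and U. von Luxburg. Comparison-based nearest neighbor search. In *AISTATS'17*.

[12] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

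[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[14] M. E. Houle and M. Nett. Rank-based similarity search: reducing the dimensional dependence. *IEEE TPAMI*, 2015.

[15] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS'17*.

[16] S. Khanna, A. Padaki, and E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909.

[17] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 1954.

[18] R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. *Theoretical Computer Science*, 2005.

[19] Y. Lifshits and S. Zhang. Combinatorial algorithms for nearest neighbors, near-duplicates and small-world design. In *SODA'09*.

[20] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

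[21] P. Simon. Distal and non-distal NIP theories. *Annals of Pure and Applied Logic*, 2013.

[22] D. Tschopp and S. Diggavi. Approximate nearest neighbor search through comparisons. arXiv:0909.2194.

[23] P. M. Vaidya. An O(n log n) algorithm for the all-nearest-neighbors problem. *Discrete & Computational Geometry*, 1989.

[24] A. C. Yao and F. F. Yao. A general approach to d-dimensional geometric queries. In *STOC'85*.
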